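\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{prob}[thm]{Problem}

\title{Faster convergence of ordinal embedding in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the triplet comparisons of an $\alpha$-dense subset of $[0,1]^d$ determine all of its points, up to a similarity, with maximum error $O(\alpha^{2-1/d})$. For $d=1$ the error is less than $\alpha$ and the constant $1$ is best possible, which closes the gap between the upper and lower bounds of Ellenberg and Jain. For $d\ge2$ the previous exponent was $1/2$, and a lattice example shows that no exponent larger than $2$ is possible. The main tool is a Fourier-analytic bound on the measure of the set of thin slabs that can miss a dense set of points.
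\end{abstract}

\section{Introduction}

Suppose $n$ objects sit at unknown points $x_1,\ldots,x_n$ of $\R^d$, and we are told, for each $i,j,k$, whether $|x_i-x_j|<|x_i-x_k|$. These data are called {\em triplet comparisons}, and {\em ordinal embedding}, or {\em non-metric multidimensional scaling}, is the task of finding a configuration consistent with them. The task comes up when the data are human judgments of similarity, whose order is more trustworthy than their size. Finitely many inequalities cannot be expected to pin the points down exactly. This paper is about how far a consistent configuration can be from the true one.

We use the terminology of Ellenberg and Jain \cite{EJ}. Two $n$-tuples $x,y$ of points of $\R^d$ are {\em weakly isotonic} if
\[
|x_i-x_j|<|x_i-x_k| \iff |y_i-y_j|<|y_i-y_k| \qquad\text{for all } i,j,k.
\]
Taking $j=i$ shows that $x$ and $y$ have the same repetitions, so we may always assume the points are distinct. A {\em similarity} is a map of $\R^d$ that multiplies all distances by the same positive number. Similarities preserve triplet comparisons, so we measure the error by
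\[
\Delta(x,y)=\inf_A d_\infty(x,Ay), \qquad d_\infty(x,y)=\max_i|x_i-y_i|,
\]
where $A$ ranges over similarities. For $x\subset M$, the Hausdorff distance $\delta_H(x,M)$ is the supremum of the distances from points of $M$ to $x$. Some control of this quantity is needed, since two distant clusters can be pulled further apart without affecting any comparison \cite[Example 2]{EJ}. The worst-case error is then
\[
E_d(\alpha)=\sup\{\Delta(x,y) : x\subset[0,1]^d,\ \delta_H(x,[0,1]^d)\le\alpha,\ y\subset\R^d \text{ weakly isotonic to } x\},
\]
with no restriction on the number of points. Here is our main result.

\begin{thm}\label{th:main}
For every $d\ge1$ there is a constant $C_d$ such that $E_d(\alpha)\le C_d\,\alpha^{2-1/d}$ for all $\alpha>0$.
\end{thm}

On the interval we can name the constant.

\begin{prop}\label{pr:interval}
If $x\subset[0,1]$ has $\delta_H(x,[0,1])\le\alpha$ and $y\subset\R$ is weakly isotonic to $x$, then $d_\infty(x,Ay)<\alpha$ for some similarity $A$.
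\end{prop}

Consistency of ordinal embedding was proved by Kleindessner and von Luxburg \cite{KvL} and Arias-Castro \cite{AC}. The main theorem of \cite{EJ} is the bound $E_1(\alpha)=O(\alpha\log(1/\alpha))$. Le Gouic \cite{LG} had obtained a bound of the same order for recovering a geodesic metric from comparisons between {\em all} pairs of distances. In higher dimensions, the best bounds we know of are due to Arias-Castro. He proves the rate $O(\alpha)$ when all pairs of distances are compared \cite[Theorem 3]{AC}, and states the rate $O(\alpha^{1/2})$ for triplets, on domains that are unions of balls of a fixed radius \cite[Remark 1]{AC}. Theorem~\ref{th:main} carries over to these domains, where for $d\ge2$ it improves both rates.

\begin{cor}\label{co:domains}
Let $U\subset\R^d$ be a bounded connected open set which is a union of open balls of some fixed radius. If $x\subset U$ has $\delta_H(x,U)\le\alpha$ and $y\subset\R^d$ is weakly isotonic to $x$, then $\Delta(x,y)=O_U(\alpha^{2-1/d})$.
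\end{cor}

Thus in dimension at least two, every point is located to much better than the mesh size $\alpha$. Our last result limits how much more one could hope for.

\begin{prop}\label{pr:lower}
Let $0<\alpha<1/2$. Then $E_1(\alpha)\ge\alpha/(1+2\alpha)$, and $E_d(\alpha)\ge\alpha^2/(128d)$ for $d\ge2$.
\end{prop}

In particular $E_1(\alpha)=\alpha+O(\alpha^2)$. The lower bounds in \cite{EJ} are of order $\alpha^{1+\eps}$ on the interval, from sets without three-term progressions, and $\alpha^{2d+\eps}$ in the cube, from random sets. That paper asks whether the optimal rate improves with $d$, as the latter bound does, or is independent of $d$. We find that for $d\geq 2$ the optimal exponent lies between $2-1/d$ and $2$. So it stays bounded, and it tends to $2$ as $d\to\infty$. We do not determine it exactly for any $d\ge2$.

Here is an informal account of where $2-1/d$ comes from. The informative comparisons are those coming from nearly isosceles triangles. A ball of radius $\rho$ contains at least about $(\rho/\alpha)^d$ points of $x$, and their distances from a faraway viewpoint lie in a window of length about $\rho$. Moving the viewpoint by $\alpha$, so that it lands on a point of $x$, translates this pattern of distances and distorts it by about $\alpha\rho$. So we should divide the window into $1/\alpha$ slots of length $\alpha\rho$. Once $\rho$ is much larger than $\alpha^{1-1/d}$ there are many more points than slots, and from a typical viewpoint almost every slot is filled. Two balls equidistant from the viewpoint then supply triangles that are isosceles to within $\alpha\rho\approx\alpha^{2-1/d}$, with either leg the longer. Points near the boundary of the cube need a separate argument, which turns out to give the same exponent.

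This exponent also appears in the work of Solymosi and Vu \cite{SV} and Iosevich and Rudnev \cite{IR} on the number of distances determined by a well-distributed set. We do not use those results, since we need near-equalities of distances with prescribed location and sign.

We prove the upper bounds in Section~\ref{s:upper} and the lower bounds in Section~\ref{s:lower}. The last section describes what is left open.

\section{Upper bounds: proofs of Theorem~\ref{th:main}, Proposition~\ref{pr:interval} and Corollary~\ref{co:domains}}\label{s:upper}

\subsection{The interval}

In place of the repeated bisection of \cite{KvL,EJ}, we reflect an endpoint in the point of greatest error. This device is familiar from the approximation of functions with small second differences by linear functions; compare \cite{W}.

\begin{proof}[Proof of Proposition~\ref{pr:interval}]
We may assume $n\ge3$ and $x_1<\cdots<x_n$. Consecutive points differ by at most $2\alpha$. As observed in \cite{EJ}, triplet comparisons determine which of three points is in the middle, so after a reflection $y$ is increasing too. For any indices $j,l,m$,
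\begin{equation}\label{eq:mid}
x_l+x_m\ge2x_j \quad\Longrightarrow\quad y_l+y_m\ge2y_j.
\end{equation}
Indeed, this is a triplet comparison if $x_j$ is strictly between $x_l$ and $x_m$, and otherwise it follows from monotonicity.

Fix $i<k$, and apply an increasing affine map to $y$ so that $y_i=x_i$ and $y_k=x_k$. Let $j\in[i,k]$ maximize $y_j-x_j$, and call the maximum $D$. Let $x_m$ be whichever of $x_i,x_k$ is nearer to $x_j$. Then $2x_j-x_m\in[x_i,x_k]$, so some $l\in[i,k]$ has
\[
2x_j-x_m\le x_l<2x_j-x_m+2\alpha.
\]
By \eqref{eq:mid},
\[
2D=2y_j-2x_j<(y_l+y_m)-(x_l+x_m-2\alpha)\le D+2\alpha,
\]
so $D<2\alpha$. The same argument applied to $-x,-y$ shows that $|y_j-x_j|<2\alpha$ for every $j\in[i,k]$. For any one such $j$, translating $y$ by $(x_j-y_j)/2$ makes the errors at $i,j,k$ all smaller than $\alpha$.

Thus any three of the open convex sets $\{(\lambda,\mu)\in\R^2:|x_j-\lambda y_j-\mu|<\alpha\}$ have a common point. By Helly's theorem they all do. Their intersection is open, so it contains a point with $\lambda\ne0$.
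\end{proof}

\subsection{Empty slabs}

For this subsection and the next, fix $d\ge2$. We write $F\lesssim G$ for $F=O(G)$, and $|Z|$ for the Lebesgue measure of a set $Z$. For $p=(p_1,p')\in\R\times\R^{d-1}$ and $\theta\in\R^{d-1}$, put
\[
\ell_p(\theta)=p_1+p'\cdot\theta.
\]
A pair $(\theta,t)$ determines a slab $\{p:|\ell_p(\theta)-t|<w\}$. The next lemma says that few slabs miss a dense set, even when $w$ is far below its mesh size.

\begin{lem}\label{le:slabs}
Let $0<s_1\le s\le1/4$ and $0<w\le1/8$. Suppose $P\subset\R^d$ meets every translate of the box $[0,s_1]\times[0,s]^{d-1}$ that lies in $[-1,1]^d$. Let
\[
Z=\{(\theta,t): |\theta|\le1/4,\ |t|\le1/4,\ |\ell_p(\theta)-t|\ge w \text{ for all } p\in P\}.
\]
Then $|Z|\lesssim s^{d-1}\big(s_1/w+\log(1/w)\big)$, with a constant depending only on $d$.
\end{lem}

The proof combines two classical facts: the $L^2$ smoothing of the Radon transform, and the Plancherel--P\'olya sampling inequality. It is close in spirit to the high-low method for incidences of Guth, Solomon and Wang \cite{GSW} and Cohen, Pohoata and Zakharov \cite{CPZ}.

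\begin{proof}
Let $\phi\ge0$ be smooth, supported in $[-1,1]$ and of integral $1$. Let $\chi\ge0$ be smooth, supported in $[-3/4,3/4]^d$ and equal to $1$ on $[-1/2,1/2]^d$. Define
\[
G(p)=\int_Z \frac1w\,\phi\Big(\frac{\ell_p(\theta)-t}{w}\Big)\,d\theta\,dt, \qquad h=\chi G.
\]
Then $h$ is smooth and nonnegative, and vanishes on $P$. If $|p'|\le1/2$, the integrand is supported in $|p_1|\le1/2$ and has integral $1$ in $p_1$. Hence
\begin{equation}\label{eq:mass}
|Z|\lesssim\int h\lesssim\|h\|_2.
\end{equation}

{\em Smoothing.} Put $m(\xi)=(1+|\xi|)^{d-1}(1+w|\xi|)^2$. We claim that
\begin{equation}\label{eq:smooth}
\int|\hat h|^2m\lesssim|Z|.
\end{equation}
Let $z(\theta,\tau)=\int1_Z(\theta,t)e^{-2\pi i\tau t}\,dt$. Fourier inversion in $t$, followed by the substitution $\xi=(\tau,\tau\theta)$ with Jacobian $|\tau|^{d-1}$, gives $G(p)=\int g(\xi)e^{2\pi ip\cdot\xi}\,d\xi$ for the integrable function
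\[
g(\tau,\tau\theta)=|\tau|^{1-d}z(\theta,\tau)\hat\phi(w\tau).
\]
We have $|\xi|\le2|\tau|$ on the support of $g$, and $\hat\phi$ decays rapidly. So by Plancherel's theorem,
\[
\int|g(\xi)|^2|\xi|^{d-1}(1+w|\xi|)^2\,d\xi\lesssim\iint|z(\theta,\tau)|^2\,d\tau\,d\theta=|Z|.
\]
Thus $gm^{1/2}$ has $L^2$ norm $O(|Z|^{1/2})$ on $\{|\xi|>1\}$. It has $L^1$ norm $O(|Z|^{1/2})$ on $\{|\xi|\le1\}$, by Cauchy--Schwarz and the local integrability of $|\xi|^{1-d}$. Now $\hat h=\hat\chi*g$, the function $\hat\chi$ decays rapidly, and $m(\xi+\zeta)\le m(\xi)(1+|\zeta|)^{d+1}$. Young's inequality, applied to the two parts of $g$, gives \eqref{eq:smooth}.

{\em Sampling.} Let $S=\operatorname{diag}(s_1,s,\ldots,s)$. Each box $B_j=S(j+[0,1]^d)$, $j\in\Z^d$, contains a zero $q_j$ of $h$, since it either lies in $[-1,1]^d$ or misses the support of $\chi$. Write $\|F\|_*^2=(\det S)\sum_j|F(q_j)|^2$. For a small constant $\kappa>0$, let
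\[
D_k=\kappa S^{-1}\big(k+[-\tfrac12,\tfrac12)^d\big), \qquad k\in\Z^d,
\]
and write $h=\sum_kh_k$ with $\hat h_k=\hat h1_{D_k}$. The series converges uniformly. If $\kappa$ is small enough in terms of $d$, then
\begin{equation}\label{eq:sample}
\tfrac12\|h_k\|_2\le\|h_k\|_*\le\tfrac32\|h_k\|_2.
\end{equation}
To check this, we may modulate and rescale so that $k=0$ and $S=I$. Then $h_0=h_0*\psi_\kappa$, where $\psi_\kappa(p)=\kappa^d\psi(\kappa p)$ and $\psi$ is a Schwartz function with $\hat\psi=1$ on $[-1/2,1/2]^d$. For $p\in B_j$ we have
\[
|h_0(p)-h_0(q_j)|\le(|h_0|*\Omega)(p), \qquad \Omega(u)=\sup_{|e|\le\sqrt d}|\psi_\kappa(u+e)-\psi_\kappa(u)|,
\]
and $\|\Omega\|_1=O(\kappa)$. So the step function equal to $h_0(q_j)$ on $B_j$ is within $O(\kappa)\|h_0\|_2$ of $h_0$ in $L^2$, which proves \eqref{eq:sample}.

Since $h(q_j)=0$ for all $j$, we have $\|h_0\|_*\le\sum_{k\ne0}\|h_k\|_*$. By \eqref{eq:sample} and Cauchy--Schwarz,
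\[
\|h\|_2^2\le\Big(4\sum_{k\ne0}\|h_k\|_2\Big)^2\le16\,\Sigma\int|\hat h|^2m, \qquad\text{where } \Sigma=\sum_{k\ne0}\,\sup_{D_k}\frac1m.
\]
With \eqref{eq:mass} and \eqref{eq:smooth} this gives $|Z|^2\lesssim\Sigma|Z|$, that is, $|Z|\lesssim\Sigma$.

It remains to estimate $\Sigma$. On $D_k$ we have $|\xi|\gtrsim|S^{-1}k|$. The terms with $k_1=0$ therefore contribute
\[
\lesssim s^{d-1}\sum_{j\ge1}j^{-1}(1+wj)^{-2}\lesssim s^{d-1}\log(1/w).
\]
The other terms have $|S^{-1}k|\ge1/s_1\ge1/s$. For $\lambda\ge1/s_1$ there are $O(s_1s^{d-1}\lambda^d)$ vectors $k$ with $|S^{-1}k|\le\lambda$. Summing over powers of two $\lambda$, we see that these terms contribute $\lesssim s_1s^{d-1}\sum_\lambda\lambda(1+w\lambda)^{-2}\lesssim s_1s^{d-1}/w$.
\end{proof}

\subsection{The cube}

We now prove Theorem~\ref{th:main} for $d\ge2$, by a compactness argument. Write $Q=[0,1]^d$ and $Q^\circ$ for its interior. If the theorem fails, there is a sequence of triples $(x,y,\alpha)$ as in the definition of $E_d(\alpha)$ with
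\[
\Delta(x,y)/\alpha^{2-1/d}\to\infty.
\]
Since $\Delta(x,y)\le\sqrt d$, we have $\alpha\to0$. Let $X$ be the set of points of $x$, and define $f:X\to\R^d$ by $f(x_i)=y_i$.

We suppress the index of the sequence. Objects that carry a star or are called fixed do not depend on it. Limits and $o(\cdot)$ refer to the sequence, implied constants may depend on fixed objects, and assertions are made only for sufficiently late terms. Everything we prove holds along any subsequence. So, in showing that a quantity tends to zero, we may assume that the points involved converge.

We will twice use the following form of the Arzel\`a--Ascoli theorem, proved as usual by diagonalizing over a countable dense set. Let $V$ be $Q$ or $Q^\circ$, and let $g:X\to\R^d$ be uniformly bounded. Suppose $g(b)-g(b')\to0$ whenever $b,b'\in X$ tend, along a subsequence, to the same point of $V$. Then, after passing to a subsequence, there is a continuous $g_*:V\to\R^d$ such that $g(b)\to g_*(b_*)$ whenever $b\to b_*\in V$.

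\medskip\noindent{\bf Step 0.} {\em We have $\Delta(x,y)\to0$.}

\smallskip
This is essentially the consistency theorem of \cite{AC}. We repeat its packing argument because we need it up to the boundary. Normalize $f(X)$ to have diameter $1$ and contain the origin. Suppose $b,b'\in X$ and $|b-b'|\to0$. Fix $k$, choose a unit vector $e$ with $b+e/2\in Q$, and for $1\le j\le k$ choose $z_j\in X$ within $\alpha$ of $b+3^{-j}e$. For $i<j$ we have $|b-b'|<|b-z_j|<|z_j-z_i|$. Both inequalities are triplet comparisons, so $|f(b)-f(b')|<|f(z_j)-f(z_i)|$. Some two of the $f(z_j)$ are within $O_d(k^{-1/d})$ of each other, and $k$ is arbitrary, so $f(b)-f(b')\to0$.

We therefore obtain a continuous limit $f_*$ on $Q$, whose image has diameter $1$, such that $|a-b|<|a-c|$ implies $|f_*(a)-f_*(b)|\le|f_*(a)-f_*(c)|$. By \cite[Theorem 1]{AC}, a nonconstant map with this property from a bounded connected open subset of $\R^d$ to $\R^d$ is the restriction of a similarity. So $f_*$ is a similarity, and $d_\infty(x,f_*^{-1}y)\to0$.

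\medskip\noindent{\bf Linearization.}
Now replace $y$ by a similar copy for which $\eps:=d_\infty(x,y)$ is at most $2\Delta(x,y)$. Then $\eps\to0$ and $\eps/\alpha^{2-1/d}\to\infty$. Write
\[
f(b)=b+\eps v(b), \qquad |v(b)|\le1.
\]
We will show that $v$ converges uniformly to an infinitesimal similarity, and this will contradict the near-minimality of $\eps$.

Choose $\Lambda\to\infty$ so slowly that $\Lambda\le\log(1/\alpha)$ and $\Lambda^2\alpha^{2-1/d}=o(\eps)$, and set
\[
\rho=\Lambda\alpha^{1-1/d}, \qquad R=\Lambda^2\alpha^{1-1/d}.
\]
Then $\alpha=o(\rho)$, $\rho=o(R)$, $R\to0$ and $\alpha R=o(\eps)$. Call a point of $X$ {\em deep} if its distance from the boundary of $Q$ is at least $R$. Define
\begin{align*}
\Phi(a,b,c)&=|a-b|^2-|a-c|^2=(c-b)\cdot(2a-b-c),\\
L_v(a,b,c)&=(v(c)-v(b))\cdot(2a-b-c)+(c-b)\cdot(2v(a)-v(b)-v(c)).
\end{align*}
For $a,b,c\in X$, the number
\[
\Phi(f(a),f(b),f(c))=\Phi(a,b,c)+\eps L_v(a,b,c)+O(\eps^2)
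\]
has the same sign as $\Phi(a,b,c)$. So for either sign $\sigma=\pm1$,
\begin{equation}\label{eq:key}
0\le\sigma\Phi(a,b,c)\le O(\alpha R) \quad\Longrightarrow\quad \sigma L_v(a,b,c)\ge-o(1).
\end{equation}

\medskip\noindent{\bf Step 1.} {\em If $b$ is deep, $b'\in X$ and $|b-b'|\le\rho$, then $v(b)-v(b')\to0$.}

\smallskip
Say $b\to b_*$. Fix $a_*\in Q^\circ$ and a unit vector $\nu_*$ orthogonal to $a_*-b_*$. Since $b$ is deep, there is $c\in X$ within $\alpha$ of $b+R\nu_*$. The perpendicular bisector of $b'$ and $c$ passes within $O(R)$ of $b$, and its unit normal $\nu=(c-b')/|c-b'|$ tends to $\nu_*$. So the projection $a_0$ of $a_*$ onto this bisector tends to $a_*$. Given $\sigma$, choose $a\in X$ within $\alpha$ of $a_0+\sigma\alpha\nu$. Then
\[
\sigma\Phi(a,b',c)=2|c-b'|\,\sigma\nu\cdot(a-a_0)\in[0,O(\alpha R)],
\]
while $L_v(a,b',c)=2(v(c)-v(b'))\cdot(a_*-b_*)+o(1)$. Using \eqref{eq:key} with both signs, we get $(v(c)-v(b'))\cdot(a_*-b_*)\to0$. The same holds with $b$ in place of $b'$ and the same $c$. Hence $(v(b)-v(b'))\cdot(a_*-b_*)\to0$. The vectors $a_*-b_*$ span $\R^d$, so the claim follows.

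\medskip\noindent{\bf Step 2.} {\em Let $b,c$ be deep points tending to distinct points $b_*,c_*\in Q$, and let $a_*\in Q^\circ$ be equidistant from $b_*$ and $c_*$. Then there is $a\in X$ with $a\to a_*$ and $L_v(a,b,c)\to0$.}

\smallskip
Let $a_0$ be the projection of $a_*$ onto the perpendicular bisector of $b$ and $c$, so that $a_0\to a_*$. In this step we use orthonormal coordinates whose first axis is parallel to $c-b$. The bisector then consists of the points $a_\theta=a_0+(0,\theta)$. For $u=(u_1,u')$ define
\[
\Psi_b(u)=\big(|u|^2-2(a_0-b)\cdot u,\ -2u'\big),
\]
so that
\begin{equation}\label{eq:proj}
|a_\theta-(b+u)|^2-|a_\theta-b|^2=\ell_{\Psi_b(u)}(\theta).
\end{equation}
Define $\Psi_c$ in the same way. Both maps fix $0$ and have uniformly bounded first and second derivatives on the unit ball. Their Jacobians at $0$ are $\pm2^{d-1}|b-c|$, which is bounded away from zero. By the inverse function theorem there is a fixed $\gamma>0$ such that the image of the ball $|u|\le\rho/2$ under either map contains $[-\gamma\rho,\gamma\rho]^d$. Since $b$ is deep, every point of $[-1,1]^d$ is then within $O(\alpha/\rho)$ of the set
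\[
P_b=\{\Psi_b(b'-b)/(\gamma\rho) : b'\in X,\ |b'-b|\le\rho\}.
\]
The same holds for the corresponding set $P_c$.

Apply Lemma~\ref{le:slabs} to $P_b$ and $P_c$, with $w=\alpha$ and with $s_1=s$ a constant multiple of $\alpha/\rho=\alpha^{1/d}/\Lambda$. The exceptional sets satisfy
\[
|Z_b|+|Z_c|\lesssim\Lambda^{-d}+\alpha^{1-1/d}\log(1/\alpha)\lesssim\Lambda^{-d}.
\]
By Fubini's theorem there is a $\theta$ with $|\theta|\le1/\Lambda$ over which the fibers of $Z_b$ and $Z_c$ both have length $O(1/\Lambda)$. Choose $a\in X$ within $\alpha$ of $a_\theta$. Then $a\to a_*$, and
\[
t_0:=\Phi(a,b,c)/(\gamma\rho)=O(\alpha/\rho)\to0.
\]
Suppose $p\in P_b$ and $q\in P_c$ come from the points $b',c'\in X$. Replacing $a_\theta$ by $a$ changes the left side of \eqref{eq:proj} by at most $2\alpha|u|$. Therefore
\begin{equation}\label{eq:compare}
\big|\Phi(a,b',c')-\gamma\rho\,(t_0+\ell_p(\theta)-\ell_q(\theta))\big|\le4\alpha\rho.
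\end{equation}

Let $K=2+4/\gamma$, and let $\sigma$ be given. Since the two fibers have length $o(1)$, there is $t\in[-1/8,1/8]$ with $(\theta,t)\notin Z_b$ and $(\theta,t+t_0-\sigma K\alpha)\notin Z_c$. This provides $p\in P_b$ and $q\in P_c$ with
\[
|t_0+\ell_p(\theta)-\ell_q(\theta)-\sigma K\alpha|<2\alpha.
\]
By \eqref{eq:compare}, $0\le\sigma\Phi(a,b',c')\le O(\alpha\rho)$, and so $\sigma L_v(a,b',c')\ge-o(1)$ by \eqref{eq:key}. By Step 1, $L_v(a,b',c')=L_v(a,b,c)+o(1)$. The point $a$ does not depend on $\sigma$, so $L_v(a,b,c)\to0$.

\medskip\noindent{\bf Step 3.} {\em After passing to a subsequence, there is a fixed affine map $W(p)=Mp+W(0)$, with $M+M^T$ a scalar matrix, such that $v(b)\to W(b_*)$ whenever $b\in X$ tends to $b_*\in Q^\circ$.}

\smallskip
Suppose $b,b'\in X$ both tend to $b_*\in Q^\circ$. Fix $\lambda>0$ such that the closed ball of radius $2\lambda$ about $b_*$ lies in $Q^\circ$. Fix also orthogonal unit vectors $e,\nu$ and a number $0<\eta<\lambda$. Choose $c\in X$ tending to $b_*+\eta\nu$. The points $b,b',c$ are deep, and Step 2 with $a_*=b_*+\eta\nu/2+\lambda e$ gives
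\[
|2\lambda\,(v(c)-v(b))\cdot e|\le4\eta+o(1),
\]
and likewise for $b'$. As $\eta$ and $e$ are arbitrary, $v(b)-v(b')\to0$. So $v$ has a continuous limit $W$ on $Q^\circ$, along a subsequence. By Step 2,
\begin{equation}\label{eq:LW}
L_W(a,b,c)=0 \qquad\text{for all } a,b,c\in Q^\circ \text{ with } |a-b|=|a-c|.
\end{equation}

Suppose first that $W$ is smooth. Let $p\in Q^\circ$ and let $e,\nu$ be orthogonal unit vectors. Applying \eqref{eq:LW} to $(p,p-\eta e,p+\eta e)$ and letting $\eta\to0$ gives $e\cdot\partial_e^2W(p)=0$. Applying it to $(p+\lambda e,p-\eta\nu,p+\eta\nu)$, dividing by $4\eta$ and letting $\eta\to0$ gives
\[
\nu\cdot(W(p+\lambda e)-W(p))=-\lambda\,e\cdot\partial_\nu W(p)
\]
for all small $\lambda$. Hence $\nu\cdot\partial_e^2W=0$ and $\nu\cdot\partial_eW+e\cdot\partial_\nu W=0$. It follows that $\partial_e^2W=0$ for every $e$, so $W$ is affine. Its linear part $M$ satisfies $\nu\cdot(M+M^T)e=0$ whenever $\nu\perp e$, so $M+M^T$ is scalar.

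In general, \eqref{eq:LW} is linear and translation invariant, so it is inherited by the mollifications of $W$ on smaller concentric cubes. These have the required form, and hence so does their limit $W$. We extend $W$ affinely to $\R^d$.

\medskip\noindent{\bf Step 4.} {\em If $b$ is deep and $b\to b_*\in Q$, then $v(b)\to W(b_*)$.}

\smallskip
Fix $c_*\in Q^\circ\setminus\{b_*\}$, choose $c\in X$ tending to $c_*$, and apply Step 2 with $a_*=(b_*+c_*)/2\in Q^\circ$. We have $2a-b-c\to0$, and $2v(a)-v(c)\to2W(a_*)-W(c_*)=W(b_*)$ by Step 3. Thus $(c_*-b_*)\cdot(W(b_*)-v(b))\to0$, and the vectors $c_*-b_*$ span $\R^d$.

\medskip\noindent{\bf Step 5.} {\em If $z\in X$ is arbitrary and $z\to z_*\in Q$, then $v(z)\to W(z_*)$.}

\smallskip
The point $z$ may be in a corner, so we can use only the points in one orthant based at $z$. We compare $z$ with deep points lying almost along one axis, as seen from points in almost perpendicular directions.

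Passing to a subsequence and applying a symmetry of the cube, we may assume $z\in[0,1/2]^d$. Let $r=\sqrt R$ and $\omega=(2,\ldots,2)\in\R^{d-1}$. For $u=(u_1,u')$ with $u_1>0$, and for $(\theta,t)\in\R^{d-1}\times\R$, define
\[
\pi(u)=\Big(\frac{|u|^2}{2ru_1}-2d,\ \ \omega-\frac{u'}{ru_1}\Big), \qquad
\Gamma(\theta,t)=z+\big(r(t+2d-\omega\cdot\theta),\ \theta\big).
\]
Since $\Phi(a,z,z+u)=2(a-z)\cdot u-|u|^2$, these definitions give
\begin{equation}\label{eq:corner}
\Phi(\Gamma(\theta,t),z,z+u)=2ru_1\big(t-\ell_{\pi(u)}(\theta)\big).
\end{equation}

Let $T=[r,6dr]\times[R,16dR]^{d-1}$. Then $z+T\subset Q$, and all points of $X$ in $z+T$ are deep. Each $p\in[-1,1]^d$ equals $\pi(u)$ for
\[
u_1=\frac{2r(p_1+2d)}{1+r^2|\omega-p'|^2}, \qquad u'=ru_1(\omega-p').
\]
This $u$ lies in $[5r,5dr]\times[5R,15dR]^{d-1}$, so the ball of radius $\alpha$ about it lies in $T$ and contains a point of $X-z$. On $T$, the first coordinate of $\pi$ has gradient $O(1/r)$ and the others have gradient $O(1/R)$. It follows that
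\[
P=\pi\big((X-z)\cap T\big)\cap[-1,1]^d
\]
satisfies the hypothesis of Lemma~\ref{le:slabs} with $s_1=C\alpha/r$ and $s=C\alpha/R$, for a constant $C$. Take $w=\alpha$. Since $\log(1/\alpha)\le1/r$, the exceptional set satisfies
\begin{equation}\label{eq:Zcorner}
|Z|\lesssim\frac{(\alpha/R)^{d-1}}{r}=\frac{r\alpha^{d-1}}{R^d}=r\Lambda^{-2d}.
\end{equation}

Fix $\theta_*\in\R^{d-1}$ with positive coordinates and $|\theta_*|<1/4$. Let $V$ be the axis-parallel cube of side $1/\Lambda$ centered at $(\theta_*,0)$. Then $\Gamma(V)\subset Q$. The set $\Gamma(V)$ consists of segments of length $r/\Lambda$ in the first coordinate direction, lying over a $(d-1)$-dimensional cube of side $1/\Lambda$. Since $\alpha=o(r/\Lambda)$, it contains $\gtrsim r\Lambda^{-d}\alpha^{-d}$ points of the grid $3\alpha\Z^d$. Replace each of these by a point of $X$ within distance $\alpha$, and write the resulting $\alpha$-separated points as $\Gamma(\theta_i,t_i)$. The map $\Gamma^{-1}$ is $O(1/r)$-Lipschitz, so $(\theta_i,t_i)\to(\theta_*,0)$ uniformly in $i$. The map $\Gamma$ is $2$-Lipschitz, so the $(\theta_i,t_i)$ are $\alpha/2$-separated.

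Given $\sigma$, consider the open balls of radius $\alpha/4$ about the points $(\theta_i,t_i-\sigma d\alpha)$. They are disjoint, they lie in $\{|\theta|\le1/4,\ |t|\le1/4\}$, and their total volume is $\gtrsim r\Lambda^{-d}$. By \eqref{eq:Zcorner}, one of them contains a point outside $Z$. For $p\in P$ the function $t-\ell_p(\theta)$ is $\sqrt d$-Lipschitz, so for some $i$ and some $p\in P$,
\[
|t_i-\sigma d\alpha-\ell_p(\theta_i)|\le\alpha+\sqrt d\,\alpha/4\le d\alpha.
\]
Let $a=\Gamma(\theta_i,t_i)\in X$, and let $c\in X\cap(z+T)$ satisfy $\pi(c-z)=p$. By \eqref{eq:corner},
\[
0\le\sigma\Phi(a,z,c)\le O(r^2\alpha)=O(\alpha R).
\]
The point $c$ is deep and tends to $z_*$, so Step 4 gives
\[
L_v(a,z,c)=2(W(z_*)-v(z))\cdot(0,\theta_*)+o(1).
\]
Using \eqref{eq:key} with both signs, we conclude that $(W(z_*)-v(z))\cdot(0,\theta_*)\to0$. The admissible $\theta_*$ span $\R^{d-1}$, so the last $d-1$ coordinates of $W(z_*)-v(z)$ tend to zero. Exchanging the roles of the first two coordinates takes care of the remaining one.

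\medskip\noindent{\bf Conclusion.}
By Step 5 and the compactness of $Q$, we have $\max_{b\in X}|v(b)-W(b)|\to0$. The matrix $M$ is the sum of a scalar matrix and a skew-symmetric one. So $B(p)=e^{\eps M}p+\eps W(0)$ is a similarity, with ratio $1+o(1)$. On $Q$ we have $B(p)=p+\eps W(p)+O(\eps^2)$, and hence $\max_{b\in X}|f(b)-B(b)|=o(\eps)$. Therefore
\[
\eps/2\le\Delta(x,y)\le d_\infty(x,B^{-1}y)=o(\eps).
\]
This contradiction proves Theorem~\ref{th:main}. \qed

\subsection{Other domains}

\begin{proof}[Proof of Corollary~\ref{co:domains}]
Let $r_0$ be the radius of the balls, and put $\beta=\alpha^{2-1/d}$. Constants may depend on $U$, and we may assume $\alpha$ is small. If $C\subset\overline U$ is a closed cube of side $\gtrsim1$, in any orientation, then $\delta_H(x\cap C,C)\le(1+\sqrt d)\alpha$. So Theorem~\ref{th:main} gives a similarity $A_C$ with $|x_i-A_Cy_i|=O(\beta)$ for all $x_i\in C$.

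Suppose two such cubes $C,C'$ share a ball of radius $\gtrsim1$. That ball contains $d+1$ points $x_i$ spanning a simplex of inradius $\gtrsim1$. The corresponding points $A_{C'}y_i$ span such a simplex too, and the affine map $A_CA_{C'}^{-1}$ moves each of them by $O(\beta)$. Hence it is within $O(\beta)$ of the identity on any fixed bounded set.

The centers of the open balls of radius $r_0$ contained in $U$ form a compact subset of $U$. Since $U$ is connected, we can cover this subset by the interiors of fixed cubes $C_1,\ldots,C_m\subset U$, in such a way that the union of the interiors is connected. Each $x_i$ lies in a cube $C$ inscribed in one of the balls of radius $r_0$. By the Lebesgue number lemma, $C$ shares a ball of radius $\gtrsim1$ with some $C_j$. Chaining from $C$ to $C_1$ in at most $m$ steps, we obtain
\[
A_{C_1}y_i=(A_{C_1}A_C^{-1})A_Cy_i=x_i+O(\beta). \qedhere
\]
\end{proof}

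\section{Lower bounds: proof of Proposition~\ref{pr:lower}}\label{s:lower}

The examples on the interval in \cite{EJ} avoid arithmetic progressions, so that every point has room to move. For the maximum error it is enough to move two points, and we can let all the others form a progression.

Let $m\ge2$ be even, and for $0<s<1$ consider the increasing tuple
\[
u(s)=(-s,\ 0,\ 1,\ \ldots,\ m-1,\ m-s).
\]
Its triplet comparisons are determined by the signs of $u_i+u_k-2u_j$ for $i<j<k$. Each of these is an integer, an integer minus $s$, or an even integer minus $2s$, where the integer does not depend on $s$. No sign changes as $s$ runs over $(0,1)$, so all the $u(s)$ are weakly isotonic.

Let $s<1/2$. The difference $u(s)-u(1-s)$ equals $1-2s$ at the two ends and $0$ in between. Suppose a similarity $A$ had $d_\infty(u(s),Au(1-s))<1/2-s$. Then the affine function $t\mapsto At-t$ would exceed $1/2-s$ at both ends of $u(1-s)$ and be less than $1/2-s$ at $0$, which is impossible. So $\Delta(u(s),u(1-s))\ge1/2-s$.

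Now let $m$ be the least even integer with $m\ge1/(2\alpha)-1$, and put $g=\min(2\alpha,1/m)$. The tuple $gu(s)$ has gaps at most $2\alpha$ and diameter $gm\in[1-2\alpha,1]$. When centered in $[0,1]$, it is therefore within Hausdorff distance $\alpha$ of $[0,1]$. Letting $s\to0$ and using $m<1/(2\alpha)+1$, we get
\[
E_1(\alpha)\ge g/2\ge\alpha/(1+2\alpha).
\]

\medskip

For $d\ge2$ we use the fact that squared distances in the integer lattice are integers, as in Falconer's example for the distance problem \cite{F}. Let $N=\lceil\sqrt d/\alpha\rceil\le2\sqrt d/\alpha$ and $\eta=1/(4N^2)$. For $k\in\{0,\ldots,N\}^d$, set
\[
x_k=\frac1N\big(\sqrt{1-\eta}\,k_1,\,k_2,\ldots,k_d\big), \qquad
y_k=\frac1N\big(\sqrt{1-2\eta}\,k_1,\,k_2,\ldots,k_d\big).
\]
Then $\delta_H(x,[0,1]^d)\le\sqrt d/(2N)+\eta\le\alpha$. Writing $j=k-l$, we have
\[
N^2|x_k-x_l|^2=|j|^2-\eta j_1^2, \qquad N^2|y_k-y_l|^2=|j|^2-2\eta j_1^2,
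\]
and $0\le2\eta j_1^2\le1/2$. In both configurations, then, the distances are ordered lexicographically by $(|j|^2,-j_1^2)$. So $x$ and $y$ are weakly isotonic.

Let $A$ be a similarity with ratio $\lambda$, and let $D=d_\infty(x,Ay)$. Comparing the lengths of the edges of the two boxes in the first two coordinate directions gives
\[
\big|\lambda\sqrt{1-2\eta}-\sqrt{1-\eta}\big|\le2D, \qquad |\lambda-1|\le2D.
\]
Hence $4D\ge\sqrt{1-\eta}-\sqrt{1-2\eta}\ge\eta/2$, and $D\ge1/(32N^2)\ge\alpha^2/(128d)$. \qed

\section{Remaining questions}

On the interval the worst-case error is now known asymptotically. For $d\ge2$ our bounds differ by a factor of order $\alpha^{-1/d}$, and our compactness argument gives no explicit value for $C_d$.

\begin{prob}
For $d\ge2$, is $E_d(\alpha)=\alpha^{2-o(1)}$?
\end{prob}

The proof of Theorem~\ref{th:main} reaches the exponent $2-1/d$ twice: in Step 2, which relates distant parts of the configuration, and in Step 5, which treats the boundary. An improvement along these lines would have to strengthen both. A natural test case for Step 5 is to keep every point fixed except one, placed at a corner of the square, and to ask whether that point can really be moved a distance of order $\alpha^{3/2}$ without changing any comparison.

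\end{document}
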